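# Note on entropy and optimal partitions in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smoothness classes defined by $p$-th powers of first differences on an arbitrary probability space. If the entropy numbers of such a class in $L^q$ are $O(n^{-s})$ and $s>1/p-1/q$, then one tree of sets gives piecewise constant approximation of order $N^{-s}$ for the whole class. The condition on $s$ is sharp. For $p=q=2$ one fixed partition is enough. Consequently, in this range, averaging over cells attains the optimal regression rate with no logarithmic factor and no geometric assumption.

**Keywords:** nonparametric regression, learning theory, entropy numbers, tree approximation.

Mathematics Subject Classification: 68T05, 41A46, 41A25, 62G08.

## 1. Introduction

It follows from the work of Birgé [5], as reported in [3], that every class $\Theta\subset L^2(X,\rho_X)$ with entropy numbers $O(n^{-s})$ admits an estimator with
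$$E\|f_\rho-f_{\mathbf z}\|^2=O\big(m^{-\frac{2s}{1+2s}}\big),\qquad f_\rho\in\Theta. \tag{1}$$
That estimator is built from tests between the elements of a net. Dziedziul and Wolnik [14] obtain (1) by plain averaging, under an approximation assumption which they regard as similar to the entropy condition. They do not derive it from that condition, and the partition of unity in their assumption may depend on the unknown function. The universal algorithms of [3, 4] find the partition from the data, but they reach only the functions which the dyadic tree approximates well.

We show that for classes defined by first differences the entropy condition itself produces the partitions (Theorems 1.1 and 1.5). This gives (1) for averaging estimators (Theorems 1.8 and 1.9). We also determine the exact range of $s$ in which the approximation theorem holds (Theorem 1.10).

We work in the setting of Cucker and Smale [11]. Let $X$ be any measurable space and let $\rho$ be a probability measure on $X\times[-A,A]$ with marginal $\rho_X$. From independent observations $\mathbf z=((x_j,y_j))_{j=1}^m$ with law $\rho$ we estimate **the regression function** $f_\rho(x)=E(y\mid x)$. The norm of $L^q(X,\rho_X)$ is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$.

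For a family $\mathbf M=\{M_v\}$ of $N$ nonnegative functions with sum one, the operator and the estimator of [14] are
$$Q_{\mathbf M}f=\sum_v c_v(f)M_v,\quad c_v(f)=\frac{\int fM_v\,d\rho_X}{\int M_v\,d\rho_X},\qquad f_{\mathbf z,\mathbf M}=\sum_v\frac{\sum_jy_jM_v(x_j)}{\sum_jM_v(x_j)}\,M_v,$$
with $0/0=0$. If $\mathbf M$ consists of the indicators of a partition $\Lambda$, we write $Q_\Lambda$ and $f_{\mathbf z,\Lambda}$. The assumption (10) of [14] is
$$\|f-Q_{\mathbf M}f\|\le CN^{-s}. \tag{2}$$
Entropy alone cannot imply (2). For $f(x)=x$ and Lebesgue measure on $[0,1]$, the segment $\{af:|a|\le1\}$ has exponentially small entropy numbers, while $\langle f-Q_{\mathbf M}f,f\rangle=\sum_v\int(x-c_v(f))^2M_v\,dx\ge1/(12N^2)$ for every $\mathbf M$. Some structure is therefore needed.

We call a nonempty set $\Theta$ of everywhere defined measurable functions a **first order class of exponent $p\ge1$** if it has the following property. Whenever $f_1,\dots,f_r\in\Theta$ and $(\alpha_i)$ is a probability vector, $\Theta$ contains every measurable $g$ such that
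$$|g(x)-g(x')|^p\le\sum_i\alpha_i|f_i(x)-f_i(x')|^p,\qquad x,x'\in X. \tag{3}$$
Such a class is symmetric, and it is closed under truncation and under addition of constants. Conditions of this type are known as generalized contraction properties of energy forms, see [15].

For any family $\mathcal N$ of measures on $X\times X$, the set
$$\Big\{f:\ \sup_{\nu\in\mathcal N}\int|f(x)-f(x')|^p\,d\nu\le1\Big\}$$
is a first order class. This covers Hölder balls on any metric space, balls of $W^{1,p}$, $BV$ and $W^{\alpha,p}$ with $0<\alpha<1$, and functions of bounded $p$-variation. It also covers total variation balls on any weighted graph ($p=1$) and energy balls of any reversible Markov process ($p=2$).

Let $\Theta\subset L^q$ and let $\Theta_0$ be the set of its members with mean zero. Let $\varepsilon_n$ be the infimum of all $\varepsilon$ such that $2^{n-1}$ balls of radius $\varepsilon$ in $L^q$ cover $\Theta_0$. We put
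$$H=H_{s,q}(\Theta)=\sup_{n\ge1}n^s\varepsilon_n .$$

A **tree** $\mathcal T$ is a finite family of nonempty measurable sets, called nodes, obtained from $X$ by successive splittings into two parts. Let $\mathcal T_N$ be the set of partitions of $X$ into at most $N$ nodes. At most $4^{N-1}$ of them have exactly $N$ cells. For a set $I$ and a partition $\Lambda$ we write
$$\rho_I=\rho_X(I),\qquad e_I(f)=\inf_{a\in\mathbb R}\|f-a\|_{L^q(I)},\qquad e_\Lambda(f)=\Big(\sum_{I\in\Lambda}e_I(f)^q\Big)^{1/q}.$$
The quantity $e_I$ increases with $I$, and $e_\Lambda$ is a seminorm bounded by $\|\cdot\|_q$. We have $\|f-Q_\Lambda f\|_q\le2e_\Lambda(f)$, and $\|f-Q_\Lambda f\|=e_\Lambda(f)$ for $q=2$. The error of tree approximation is
$$\sigma_N(\Theta,\mathcal T)=\sup_{f\in\Theta}\ \min_{\Lambda\in\mathcal T_N}e_\Lambda(f).$$

Our main theorem reads as follows.

**Theorem 1.1.** *Let $1\le p\le q<\infty$ and $s>1/p-1/q$. There is $C=C(p,q,s)$ such that, for every probability space and every first order class $\Theta\subset L^q$ of exponent $p$,*
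$$C^{-1}H\le\sup_{L\ge1}\ \inf_{\mathcal T}\ \max_{N\le L}\ N^s\sigma_N(\Theta,\mathcal T)\le CH .$$

The left inequality is the classical direction. Birman and Solomyak [6] computed the entropy of Sobolev balls in this way, and the general statement for trees is in [9]. The new part is the right inequality. It says that, with a suitable tree, their method always gives the correct order.

Other passages from entropy to approximation are known. Donoho [13] treats sets which are invariant under shrinking the coefficients in a given orthonormal basis. The paper [10] treats all compact sets of a Hilbert space, but allows arbitrary Lipschitz encoders and decoders. Results on trees, such as [3, 16, 17], start from the geometry of a cube or a manifold. Here no basis or geometry is given, and the tree is constructed from the class.

The proof uses three lemmas. In them $1\le p\le q<\infty$, $s>0$, and $\Theta$ is a first order class of exponent $p$ with $H\le1$. Constants $C$ depend only on $p,q,s$, and constants $C_b$ also on $b$. The radii in the first lemma are a variant of those of Mettu and Plaxton [19].

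**Lemma 1.2.** *Let $f_1,\dots,f_r\in\Theta$ be bounded, and let $d(x,x')^p$ be the right side of (3). For every $k\ge1$ there is $Z\subset X$ with $|Z|\le k$ and $\|d(\cdot,Z)\|_q\le Ck^{-s}$.*

*Proof.* The pseudometric $d$ is totally bounded, and all functions which are 1-Lipschitz for $d$ belong to $\Theta$. Let $B(x,t)$ denote the closed ball. For $\lambda>0$ put
$$h(x)=h_\lambda(x)=\min\{t>0:\ t^q\rho_X(B(x,t))\ge\lambda\},\qquad V(\lambda)=\int h_\lambda^q\,d\rho_X .$$
The function $h$ is bounded and 1-Lipschitz, and $h\ge\lambda^{1/q}$.

Choose points $z_1,z_2,\dots$ as follows. Among the points not yet deleted take $z_i$ at which $h$ is at most twice its infimum over those points. Then delete all $x$ with $d(x,z_i)\le2h(x)+2h(z_i)$. The process stops, and it gives a finite set $Z_\lambda$ with
$$d(z_i,z_j)>2h(z_i)+2h(z_j)\quad(i\ne j),\qquad d(\cdot,Z_\lambda)\le6h_\lambda. \tag{4}$$

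We first bound $|Z_\lambda|$. The functions $\psi_i=(2h(z_i)-d(\cdot,z_i))_+$ have disjoint supports, and $\|\psi_i\|_q^q\ge\lambda$. By (4), every sum $\sum a_i\psi_i$ with $|a_i|\le1$ is 1-Lipschitz. Put $l=\lfloor|Z_\lambda|/2\rfloor$ and suppose that $l\ge1$. Each pair $\psi_{2i-1},\psi_{2i}$ has a combination with coefficients in $[-1,1]$, mean zero and norm $\lambda^{1/q}$. Hence $\Theta_0$ contains an isometric copy of the cube $[-\lambda^{1/q},\lambda^{1/q}]^l\subset\ell_q^l$.

This cube is covered by $2^l$ balls of radius $3l^{-s}$ centred in it. The unit ball of $\ell_q^l$ has volume at most $(2el^{-1/q})^l$, so comparing volumes gives $\lambda^{1/q}\le6e\,l^{-s-1/q}$. Thus in all cases
$$|Z_\lambda|<1+2(17^q/\lambda)^\theta,\qquad\theta=\frac1{sq+1}<1. \tag{5}$$

Next we bound $V$. Let $Z$ be any finite nonempty set and let $z\in Z$. If $d(x,z)\le h(x)/3$, then $h(x)\le\frac32h(z)$ and $x\in B(z,h(z)/2)$. This ball has measure less than $\lambda(2/h(z))^q$, so these points contribute at most $3^q\lambda$ to $V(\lambda)$. At the points not obtained in this way from any $z\in Z$ we have $h\le3d(\cdot,Z)$. Therefore
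$$V(\lambda)\le3^q\lambda|Z|+3^q\|d(\cdot,Z)\|_q^q. \tag{6}$$

There are $\delta$-nets of $X$ with $O(\delta^{-r})$ points. So (6) gives $V(\lambda)=O(\lambda^{q/(q+r)})$ as $\lambda\to0$, with a constant depending on the $f_i$. Taking instead $Z=Z_{\lambda'}$ we get
$$V(\lambda)\le3^q\lambda|Z_{\lambda'}|+18^qV(\lambda').$$
Iterate this along $\lambda_i=2^{-i^2}\lambda_0$, where $\lambda_0=17^q(2/k)^{1/\theta}$. By (5), $|Z_{\lambda_0}|\le k$ and $|Z_{\lambda_i}|\le2k\,2^{\theta i^2}$. The remainder $18^{qi}V(\lambda_i)$ tends to zero by the preceding estimate. Hence
$$V(\lambda_0)\le2\cdot3^qk\lambda_0\sum_{i\ge0}18^{qi}\,2^{-i^2+\theta(i+1)^2}\le Ck^{-sq}.$$
By (4), the set $Z_{\lambda_0}$ has the required properties. ∎

The next lemma passes from weights on functions to a random map which serves each function. This duality is familiar from [1].

**Lemma 1.3.** *Let $\mathcal F\subset\Theta$ be a finite set of bounded functions.*

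*(a) There is $K=K(\mathcal F)$ such that for every $n$ some partition $P$ into at most $n$ cells of positive measure satisfies $e_P(f)\le Kn^{-s}$ for all $f\in\mathcal F$.*

*(b) Let $P$ be any partition into at most $n$ cells of positive measure, and let $x_J$ have law $\rho_X(\cdot\mid J)$ for $J\in P$. For every $k\ge1$ there is a random map $\pi:X\to X$, independent of the $x_J$, such that*
$$D(f):=E\sum_{J\in P}\rho_J^{p/q}\,|f(x_J)-f(\pi x_J)|^p\le Cn^{1-p/q}k^{-sp},\qquad f\in\mathcal F .$$
*It has finitely many realizations, each measurable and with at most $k$ values.*

*Proof.* For a probability vector $\alpha$ on $\mathcal F$ take $d$ and $Z$ from Lemma 1.2. Let $\pi_\alpha$ send each point to the first nearest point of $Z$.

For (a) take $\alpha$ uniform and $k=n$, and use the fibres of $\pi_\alpha$. Null cells are joined to another cell.

For (b), the $\alpha$-average of $D(f)$ for the fixed map $\pi_\alpha$ equals
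$$\sum_J\rho_J^{p/q}E\,d(x_J,Z)^p\le\sum_J\|d(\cdot,Z)\|_{L^q(J)}^p\le n^{1-p/q}\|d(\cdot,Z)\|_q^p\le Cn^{1-p/q}k^{-sp}=:\Delta .$$
Consider the convex hull of the vectors $(D(f))_{f\in\mathcal F}$ given by all fixed maps with at most $k$ values. It meets the open set $\{u\in\mathbb R^{\mathcal F}:\max_fu_f<2\Delta\}$. Otherwise a separating functional, normalized to be a probability vector, would contradict the last display. A point of the intersection defines $\pi$. ∎

We build trees from the leaves upwards, by merging cells which are close for most functions. The spanning trees of Chazelle and Welzl [8] are built in a similar spirit.

The basic step is the following. Fix an integer $b\ge2$ and suppose that we have $\nu\ge4bk$ cells $J$ with chosen points $x_J$. Draw $\pi$ and sort the cells by the value of $\pi x_J$. Cut each of the resulting groups into blocks of exactly $2b$ cells. Fewer than $2bk\le\nu/2$ cells are left over, so there are at least $\nu/(4b)$ blocks. Choose one uniformly and call it a **random block**. Then
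$$\mathrm{Prob}\{J\text{ is in the random block}\mid\pi\}\le4b/\nu. \tag{7}$$

Put $\kappa=sp+p/q-1$. The assumption on $s$ in Theorem 1.1 says that $\kappa>0$.

**Lemma 1.4.** *Let $n=32b^2k$, and let $\mathcal F$ and $P$ be as in Lemma 1.3(b). There is a random partition $P'$ into at most $n/b$ cells, each a union of at most $2b$ cells of $P$, such that for all $f\in\mathcal F$, $t\ge0$ and $S\subset P$*
$$E\prod_{G\in P',\ G\subset\bigcup S}\big(1+te_G(f)^p\big)\le\exp(C_b\,t\,n^{-\kappa})\prod_{J\in S}\big(1+4^pte_J(f)^p\big).$$

It is essential that the factor $4^p$ does not depend on $b$.

*Proof.* Draw the points $x_J$ independently, once and for all. As long as at least $n/(2b)$ cells are unmerged, take a random block of unmerged cells, with a new independent copy of $\pi$, and merge it. There are at most $n/(2b)$ steps. The merged blocks and the remaining cells form $P'$.

Put
$$u_J=2^{p-1}\|f-f(x_J)\|_{L^q(J)}^p,\qquad v_J=2^{p-1}\rho_J^{p/q}|f(x_J)-f(\pi x_J)|^p,$$
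where $\pi$ is the map used at the step at which $J$ is merged. If $J$ is never merged, put $v_J=0$. The point $\pi x_J$ is the same for all cells of a block, and $p\le q$. Hence
$$e_G(f)^p\le\sum_{J\subset G}(u_J+v_J),\qquad G\in P'.$$
Expanding the product in the lemma, we bound it by
$$\sum_{U,W}t^{|U|+|W|}\prod_{J\in U}u_J\prod_{J\in W}v_J\cdot\mathbf 1\{\text{the cells of }W\text{ are merged at distinct steps}\}, \tag{8}$$
where $U,W$ run over disjoint subsets of $S$.

Condition on all the points $x_J$, and put $g_J=2^{p-1}\rho_J^{p/q}E_\pi|f(x_J)-f(\pi x_J)|^p$. Write $v_J=\sum_iv_{J,i}$, where $v_{J,i}$ vanishes unless $J$ is merged at step $i$. By (7), the expectation of $v_{J,i}$ given the earlier steps is at most $8b^2g_J/n$. For distinct steps $i(J)$, successive conditioning gives
$$E\prod_{J\in W}v_{J,i(J)}\le\prod_{J\in W}\frac{8b^2g_J}{n}.$$
Each $i(J)$ has at most $n/(2b)$ values. So the conditional expectation of (8) is at most
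$$\prod_{J\in S}(1+tu_J+4btg_J).$$

These factors are independent. Minkowski's inequality gives $E\|f-f(x_J)\|^q_{L^q(J)}\le2^qe_J(f)^q$, so $Eu_J\le4^pe_J(f)^p$. Lemma 1.3 gives $\sum_JEg_J\le C_bn^{-\kappa}$. We conclude by the inequality $1+u+v\le(1+u)e^v$ for $u,v\ge0$. ∎

*Proof of Theorem 1.1.* We begin with the right inequality, where by scaling we may assume that $H\le1$. Put $a=4^p$, fix an integer $b\ge2$ with $b^\kappa\ge2a$, and let $n_j=32b^{j+1}$.

Given $L$, choose $i_0$ with $n_{i_0}\ge L$. For $0\le i\le i_0$ choose a set $\mathcal F_i\subset\Theta$ of at most $2^{n_i}$ functions such that each member of $\Theta_0$ is within $3n_i^{-s}$ of one of them. By truncation these functions can be taken bounded. Let $\mathcal F=\bigcup_i\mathcal F_i$.

For a large $\ell>i_0$ take the partition $P_\ell$ from Lemma 1.3(a) with $n=n_\ell$. Apply Lemma 1.4 repeatedly to get nested random partitions $P_{\ell-1},\dots,P_0$ with $|P_j|\le n_j$.

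Fix $i$ and $f\in\mathcal F_i$, and put $\eta=n_i^{-s-1/q}$. Call a cell $J$ *bad* if $e_J(f)>\eta$, and *good* otherwise. Let $\beta_j$ be the number of bad cells of $P_j$. We shall show that
$$E\,a^{\beta_{i+1}+\dots+\beta_\ell}\le e^{Cn_i}. \tag{9}$$
For $i\le j\le\ell$ put $t_j=a^{j-i}\eta^{-p}$ and
$$\Psi_j=a^{\beta_{j+1}+\dots+\beta_\ell}\prod_{J\in P_j\text{ bad}}a^{j-i}\prod_{J\in P_j\text{ good}}\big(1+t_je_J(f)^p\big).$$

Let $j>i$. A cell of $P_{j-1}$ which contains a bad cell of $P_j$ is itself bad. There are at most $\beta_j$ such cells, and together they contribute at most $a^{(j-1-i)\beta_j}$ to $\Psi_{j-1}$. Every other cell $G$ of $P_{j-1}$ contributes at most $1+t_{j-1}e_G(f)^p$. This holds also if $G$ is bad, because $a^{j-1-i}=t_{j-1}\eta^p$. We apply Lemma 1.4 with $t=t_{j-1}$ and with $S$ the set of good cells of $P_j$. Since $4^pt_{j-1}=t_j$, we obtain
$$E(\Psi_{j-1}\mid P_j,\dots,P_\ell)\le\Psi_j\exp(Ct_jn_j^{-\kappa}).$$

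Now $\eta^{-p}=n_i^{1+\kappa}$, so $t_jn_j^{-\kappa}\le2^{i-j}n_i$. Take $\ell$ large enough for all the finitely many pairs $(i,f)$. Then $P_\ell$ has no bad cells, and Hölder's inequality gives
$$\log\Psi_\ell\le t_\ell\,n_\ell^{1-p/q}(Kn_\ell^{-s})^p\le K^p\,2^{i-\ell}n_i\le1 .$$
Hence $E\Psi_i\le e^{Cn_i}$, which implies (9).

By Markov's inequality, there is $C'$ such that $\beta_{i+1}+\dots+\beta_\ell\le C'n_i$ with probability at least $1-4^{-n_i}$. Since $\sum_i2^{n_i}4^{-n_i}<1$, one realization of the partitions has this property for all $i$ and all $f\in\mathcal F_i$. Fix it, and let $\mathcal T$ be a tree whose nodes include all the cells of all the $P_j$.

For $f\in\mathcal F_i$ start from $P_{i+1}$ and replace bad cells by their cells of the next level until none is left. We get a partition $\Lambda$ into at most $n_{i+1}+2bC'n_i=C''n_i$ good cells. Thus
$$e_\Lambda(f)\le(C''n_i)^{1/q}\eta\le Cn_i^{-s}.$$
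By the choice of $\mathcal F_i$, we have $\sigma_N(\Theta,\mathcal T)\le Cn_i^{-s}$ whenever $N\ge C''n_i$. By symmetry, also $\sigma_1\le\varepsilon_1\le1$. Since $n_{i+1}=bn_i$, it follows that $\sigma_N\le CN^{-s}$ for all $N\le L$.

For the left inequality, suppose that for every $k$ some tree has $\sigma_N\le N^{-s}$ for $N\le2^k$. For $f\in\Theta_0$ and $j\le k$ choose $\Lambda_j\in\mathcal T_{2^j}$ so that $g_j=Q_{\Lambda_j}f$ satisfies $\|f-g_j\|_q\le2\cdot2^{-js}$. Then $g_0=0$. The difference $g_j-g_{j-1}$ lies in the ball of radius $C2^{-js}$ of one of at most $16^{2^j}$ spaces of dimension at most $2^{j+1}$.

The union of these balls has a $2^{-ks}2^{j-k}$-net with at most $\exp(C2^j(k-j+1))$ elements. Adding the nets over $j$, we cover $\Theta_0$ by $\exp(C2^k)$ balls of radius $4\cdot2^{-ks}$. Together with $\varepsilon_1\le2$ this gives $H\le C$. ∎

For $q=2$, the partitions of unity of [14] allow us to remove the horizon $L$. Index the nodes of each tree by binary words, continuing a leaf $I$ by $I$ and $\emptyset$. Take weak limits of their indicators along a free ultrafilter in $L$. We obtain functions $M_v\ge0$ with $M_v=M_{v0}+M_{v1}$, equal to one at the root. The right side of
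$$\|f-Q_{\mathbf M}f\|^2\le\|f\|^2-\sum_vc_v(f)^2\int M_v\,d\rho_X$$
equals $e_\Lambda(f)^2$ for indicators and passes to the limit. There are only finitely many shapes of trees with at most $N$ leaves. So this one system provides families $\mathbf M$ satisfying (2) for all $N$ and all $f\in\Theta$.

---

For classes of exponent two the partition need not depend on the function at all.

**Theorem 1.5.** *Let $\Theta\subset L^2$ be a first order class of exponent $2$, let $s>0$ and $H=H_{s,2}(\Theta)$. For every $N$ there is a partition $\Lambda$ into at most $N$ cells such that*
$$\sup_{f\in\Theta}\|f-Q_\Lambda f\|\le C(s)\,HN^{-s}.$$

Carl's inequality [7] says that approximation of order $N^{-s}$ by $N$-dimensional spaces implies entropy numbers $O(n^{-s})$. So for these classes the entropy condition is *equivalent* to (2) with a family $\mathbf M$ independent of $f$.

*Proof.* We replace the random choices of Lemma 1.4 by the upper barrier argument of [2], in its version for forms of any rank [12]. We need the following statement.

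$(*)$ *Let $B$ be a nonnegative quadratic form on a space of dimension at most $\nu$. In each of at most $\nu$ steps we are offered a random nonnegative form $F$ with $EF\le B/\nu$, whose law may depend on the earlier choices. Then realizations can be chosen so that their sum is at most $4B$.*

Almost surely $F$ vanishes on the kernel of $B$, so we may take $B$ to be the identity matrix. Let $S$ be the sum chosen so far. We keep $S<u$ and $\operatorname{tr}(u-S)^{-1}\le\nu/2$, where $u$ starts at $2$ and increases by $\delta=2/\nu$ at each step.

Put $G=(u+\delta-S)^{-1}$, so that $\operatorname{tr}G+\delta\operatorname{tr}G^2\le\operatorname{tr}(u-S)^{-1}$. Choose $F$ with
$$\operatorname{tr}FG+\frac{\operatorname{tr}FG^2}{\delta\operatorname{tr}G^2}\le1,$$
which is possible because the left side has mean at most one. Then $\operatorname{tr}FG<1$, so $S+F<u+\delta$ and
$$(u+\delta-S-F)^{-1}\le G+\frac{GFG}{1-\operatorname{tr}FG}.$$
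The trace of the right side is at most $\operatorname{tr}G+\delta\operatorname{tr}G^2$. Thus both conditions are preserved. At the end $u\le4$, which proves $(*)$.

Now assume $H\le1$. Let $n=32b^2k$, and let $\mathcal F,P,\pi,D$ be as in Lemma 1.3(b) with $p=q=2$. On the span of $\mathcal F$ consider the quadratic form
$$B(f)=e_P(f)^2+bD(f).$$
Write $f_J$ for the mean of $f$ on $J$. We merge cells in rounds, as long as the number $\nu$ of unmerged cells at the start of a round is at least $n/(2b)$.

In a given round, consider the functions of the span which have mean zero on every unmerged cell. Let $W$ be a linear complement of this subspace which is $B$-orthogonal to it. Then $\dim W\le\nu$. Every $f$ in the span has the same means on the unmerged cells as some $w\in W$ with $B(w)\le B(f)$.

First we select $\lceil\nu/2\rceil$ distinct unmerged cells and points in them. At each step offer a uniformly distributed cell $J$ not yet selected, a point $x_J$ with law $\rho_X(\cdot\mid J)$, and the form
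$$F_J(f)=\rho_J|f(x_J)-f_J|^2+b\rho_JE_\pi|f(x_J)-f(\pi x_J)|^2 .$$
Its mean is at most $2B/\nu$. By $(*)$ we can achieve $\sum F_J\le8B$ on $W$.

Next we merge selected cells, as long as at least $\nu/4$ of them are unmerged. Note that $\nu/4\ge4bk$. At each step offer a random block of them and the form
$$F'(f)=\sum_{J\text{ in the block}}\rho_J|f(x_J)-f(\pi x_J)|^2 .$$
By (7), on $W$ its mean is at most $(16b/\nu)(8B/b)=128B/\nu$. By $(*)$ we can achieve $\sum F'\le512B$ on $W$.

The round increases the squared error of the partition by
$$\sum_{\text{blocks}}\ \min_a\sum_{J\text{ in the block}}\rho_J|f_J-a|^2\le2\sum F_J(f)+2\sum F'(f).$$
On $W$ this is at most $1040B(f)$. The left side depends only on the means over cells unmerged before the round, so the same bound for it holds on the whole span.

Each round merges at least a quarter of the unmerged cells, so there are $O(\log b)$ rounds. We end with a partition $P'$ into at most $n/b$ cells such that
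$$e_{P'}(f)^2\le C_0\log b\cdot e_P(f)^2+C_bn^{-2s},\qquad f\in\mathcal F,$$
where $C_0$ is an absolute constant.

Fix $b$ with $C_0b^{-2s}\log b\le1/2$ and put $n_j=32b^{j+1}$. If $N<n_0$, take $\Lambda=\{X\}$. Otherwise let $n_i\le N<n_{i+1}$, and take $\mathcal F=\mathcal F_i$ and $P_\ell$ as in the proof of Theorem 1.1. Construct $P_{\ell-1},\dots,P_i$ by the procedure above.

The numbers $w_j=n_j^{2s}\max_{f\in\mathcal F}e_{P_j}(f)^2$ satisfy $w_{j-1}\le w_j/2+C$ and $w_\ell\le K^2$. For large $\ell$ we get $w_i\le2C+1$, and $\Lambda=P_i$ is the required partition. ∎

**Corollary 1.6.** *Let $\mathcal E$ be the energy of a reversible Markov process with stationary law $\rho_X$, for instance on a weighted graph. Suppose that its spectrum consists of eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and that $\lambda_n\ge n^{2s}$ for all $n$ and some $s>0$. Then for every $N$ there is a partition $\Lambda$ into at most $N$ cells such that*
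$$\|f-Q_\Lambda f\|^2\le C(s)\,N^{-2s}\,\mathcal E(f)\qquad\text{for all }f\in L^2 .$$

*Proof.* For $\Theta=\{f\in L^2:\mathcal E(f)\le1\}$ the set $\Theta_0$ is an ellipsoid with semi-axes $\lambda_n^{-1/2}\le n^{-s}$. Hence $H\le C(s)$ by Carl's inequality, and Theorem 1.5 applies. ∎

No space of dimension $N$ gives a constant smaller than $1/\lambda_N$. So whenever $\lambda_n\asymp n^{2s}$, step functions approximate as well as eigenfunctions, up to a constant factor. For comparison, the partition into expanders of [20] needs no growth condition but loses a power of the number of cells. The regression results for Dirichlet spaces in [22] assume volume doubling and a Poincaré inequality.

---

We return to the regression problem. Let $\mathcal L$ be a finite family of partitions which contains, for each $N$, at most $4^{N-1}$ partitions with exactly $N$ cells. The partitions into nodes of a tree form such a family, and so does a single partition. Define $f_{\mathbf z}=f_{\mathbf z,\hat\Lambda}$, where $\hat\Lambda$ minimizes
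$$\sum_{j=1}^m\big(y_j-f_{\mathbf z,\Lambda}(x_j)\big)^2+160A^2|\Lambda|,\qquad\Lambda\in\mathcal L. \tag{10}$$
Ties are broken uniformly at random.

The following oracle inequality is of a standard kind, see [18]. We include the proof because we need it with no lower bound on the masses of the cells and for observations which are not identically distributed.

**Lemma 1.7.** *Let $(x_j,y_j)$, $j\le m$, be independent, with $|y_j|\le A$, $E(y_j\mid x_j)=f(x_j)$ and $|f|\le A$. Let $\rho_X$ be the average of the laws of the $x_j$. For every $\Lambda\in\mathcal L$ and $t>0$, with probability at least $1-3e^{-t}$,*
$$\|f-f_{\mathbf z}\|^2\le12\|f-Q_\Lambda f\|^2+1280A^2\,\frac{|\Lambda|+t}{m}.$$

*Proof.* Take $A=1$. For $|g|\le1$ put $\xi_j=(y_j-g(x_j))^2-(y_j-f(x_j))^2$ and $S(g)=\sum_j\xi_j$. Then $|\xi_j|\le4$, $E\xi_j^2\le16E\xi_j$ and $ES(g)=m\|g-f\|^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
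$$Ee^{-S(g)/32}\le e^{-m\|g-f\|^2/64},\qquad Ee^{S(g)/32}\le e^{3m\|g-f\|^2/64}. \tag{11}$$

Put $h_I=\min\{1,(m\rho_I)^{-1/2}\}$. For $\Lambda'\in\mathcal L$ let $\Gamma(\Lambda')$ consist of the step functions whose value on each $I\in\Lambda'$ lies in $(f_I+h_I\mathbb Z)\cap[-1,1]$. If $m\rho_I<1$, there are at most three such values. Otherwise $m\rho_Ih_I^2=1$. Since $\sum_{k\in\mathbb Z}e^{-k^2/128}\le22$, (11) gives
$$E\sum_{g\in\Gamma(\Lambda')}\exp\Big(\frac{m\|g-f\|^2}{128}-\frac{S(g)}{32}\Big)\le22^{|\Lambda'|}.$$
Let $U(\Lambda')=\sum_{I\in\Lambda'}h_I^2\,\#\{j:x_j\in I\}$. It is a sum of independent variables in $[0,1]$ and has mean at most $|\Lambda'|$. So $Ee^{U(\Lambda')}\le22^{|\Lambda'|}$ as well.

We have $\sum_{\Lambda'}(22/110)^{|\Lambda'|}\le1$. Therefore, with probability at least $1-2e^{-t}$, for all $\Lambda'$ and all $g\in\Gamma(\Lambda')$,
$$m\|g-f\|^2\le4S(g)+128(|\Lambda'|\log110+t),\qquad U(\Lambda')\le|\Lambda'|\log110+t .$$

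Round the values of $f_{\mathbf z}$ towards the numbers $f_I$ to get $g\in\Gamma(\hat\Lambda)$. Then $m\|g-f_{\mathbf z}\|^2\le|\hat\Lambda|$. Since $f_{\mathbf z}$ is a least squares fit, $S(g)\le S(f_{\mathbf z})+U(\hat\Lambda)$. Using (10) we obtain
$$m\|f_{\mathbf z}-f\|^2\le8\big(S(f_{\mathbf z})+160|\hat\Lambda|\big)+264t\le8\big(S(Q_\Lambda f)+160|\Lambda|\big)+264t .$$
By (11), $S(Q_\Lambda f)\le\frac32m\|f-Q_\Lambda f\|^2+32t$ with probability at least $1-e^{-t}$. ∎

In the next two theorems $\Theta$ is a first order class of exponent $p\in[1,2]$, $s>1/p-1/2$, and
$$\delta_m=H^{\frac2{1+2s}}\Big(\frac{A^2}m\Big)^{\frac{2s}{1+2s}}+\frac{A^2}m .$$

**Theorem 1.8.** *Let $H=H_{s,2}(\Theta)<\infty$. For every $m$ there is a tree, depending on $\Theta$ and $\rho_X$ but not on $f_\rho$, for which the estimator (10) satisfies*
$$\mathrm{Prob}\Big\{\|f_\rho-f_{\mathbf z}\|^2>C\Big(\delta_m+\frac{A^2t}m\Big)\Big\}\le3e^{-t},\qquad E\|f_\rho-f_{\mathbf z}\|^2\le C\delta_m,$$
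*whenever $f_\rho\in\Theta$ and $t>0$. For $p=2$ the same holds for $f_{\mathbf z,\Lambda}$ with one fixed partition $\Lambda$.*

*Conversely, let all members of $\Theta$ have oscillation at most $A/2$. If any estimators satisfy (1) uniformly over the laws $\rho$ with marginal $\rho_X$ and $f_\rho\in\Theta$, then $H<\infty$.*

Thus, on such a class, the rate (1) is attained by averaging over cells as soon as it is attained at all.

*Proof.* Take $N=L=1+\lfloor(mH^2/A^2)^{1/(1+2s)}\rfloor$ in Theorem 1.1 or Theorem 1.5 and apply Lemma 1.7. The bound in expectation follows by integration in $t$.

The converse is the usual argument with Fano's inequality, see [23]. For $f\in\Theta_0$ we have $|f|\le A/2$. Let $y=\pm A$ with conditional mean $f(x)$. The Kullback divergence between the laws given by $f$ and $g$ is at most $\frac43A^{-2}\|f-g\|^2$.

Consider an $\varepsilon$-separated subset of $\Theta_0$ inside a ball of radius $2\varepsilon$, where $\varepsilon\le A$. By (1), a sample of size $m=O(\varepsilon^{-2-1/s})$ identifies each of its members with probability at least $1/2$. By Fano's inequality, the logarithm of its cardinality is $O(m\varepsilon^2+1)=O(\varepsilon^{-1/s})$. This bounds the number of balls of radius $\varepsilon$ needed to cover the part of $\Theta_0$ in any ball of radius $2\varepsilon$. Multiplying these bounds over $\varepsilon=2^{-j}A$ gives $H<\infty$. ∎

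A universal algorithm should not use $\rho_X$. This can be arranged, in expectation, when the entropy condition holds on the sample. To ensure measurability we assume that $\Theta$ is separable in the topology of pointwise convergence.

Given a point $x$, put $x_0=x$. Consider the class $\Theta'=\{(f(x_j))_{j=0}^m:f\in\Theta\}$ on the set $\{0,\dots,m\}$ with the uniform measure. We proceed in three steps.

1. Choose uniformly one of the trees on $\{0,\dots,m\}$ which minimize
$$R(\mathcal T)=\sup_{f\in\Theta'}\ \min_{\Lambda\in\mathcal T_{m+1}}\big(\|f-Q_\Lambda f\|^2+A^2|\Lambda|/m\big).$$
2. Keep each of the pairs $(j,y_j)$, $1\le j\le m$, independently with probability $1/2$, and apply (10) to the kept pairs.
3. Evaluate the result at the index $0$.

Let $\tilde f_{\mathbf z}(x)$ be the mean of this value over the auxiliary random choices. The construction uses only $\Theta$, $A$ and the data. In particular it does not use $\rho_X$, $s$ or $H$.

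**Theorem 1.9.** *Suppose that $H_{s,2}(\Theta')\le H$ almost surely when $x_0,\dots,x_m$ are independent with law $\rho_X$. If $f_\rho\in\Theta$, then*
$$E\|f_\rho-\tilde f_{\mathbf z}\|^2\le C\delta_m .$$

*Proof.* The class $\Theta'$ is again a first order class of exponent $p$. Indeed, values $(g_j)$ which are 1-Lipschitz for a pseudometric $d$ given by (3) extend to the function $\min_j(g_j+d(\cdot,x_j))\in\Theta$. By Theorem 1.1 the chosen tree has $R(\mathcal T)\le C\delta_m$.

Let $(x_0,y_0)$ be a further independent observation, and let it also be kept with probability $1/2$. Denote by $\hat f$ the result of step 2 applied to all kept pairs.

Condition on $x_0,\dots,x_m$ and on the tree. Replace every discarded pair by $(*,0)$, where $*$ is a new point which forms a cell of its own in each partition. This does not change the selection in (10). Lemma 1.7 applies to these $m+1$ independent observations. Their average marginal gives mass $1/(2m+2)$ to each index. Hence
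$$\frac1{m+1}\sum_{j=0}^mE|\hat f(j)-f_\rho(x_j)|^2\le C\delta_m .$$

The construction is symmetric in the indices, so after removing the conditioning all the terms are equal. With probability $1/2$, independently of the data, the pair with index $0$ is discarded. On this event $\hat f(0)$ is the value in step 3. Jensen's inequality now gives
$$E|\tilde f_{\mathbf z}(x_0)-f_\rho(x_0)|^2\le2E|\hat f(0)-f_\rho(x_0)|^2\le2C\delta_m.\qquad∎$$

Once the tree is given, (10) is minimized by ordinary pruning. We make no claim about the cost of finding the tree.

---

It remains to show that the condition $s>1/p-1/q$ in Theorem 1.1 cannot be weakened. The theorem fails at the endpoint, and below it no power of $N$ can be guaranteed.

**Theorem 1.10.** *Let $1\le p<q<\infty$ and $0<s\le\tau:=1/p-1/q$. There are first order classes $\Theta^{(r)}$ of exponent $p$ on finite probability spaces, with $H_{s,q}(\Theta^{(r)})\le1$, and integers $N_r\to\infty$ such that*
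$$N_r^s\,\inf_{\mathcal T}\sigma_{N_r}(\Theta^{(r)},\mathcal T)\to\infty .$$
*If $s<\tau$, they can be chosen so that $\inf_{\mathcal T}\sigma_{N_r}(\Theta^{(r)},\mathcal T)\ge c\,(\log N_r)^{-s}$ with $c=c(p,q,s)>0$.*

*Proof.* Let $r$ be large, let $V$ be even, and put $\gamma=1/(64r^2)$. Take the union of $r$ independent random perfect matchings between two sets of $V/2$ vertices, keeping multiple edges. For $k\le\gamma V$, the probability that some $k$ vertices span at least $2k$ edges is at most
$$\binom Vk\binom{rk}{2k}\Big(\frac{2k}V\Big)^{2k}\le\Big(\frac{e^3r^2k}V\Big)^k\le3^{-k}.$$
So there is an $r$-regular multigraph in which
$$\text{any }k\le\gamma V\text{ vertices span at most }2k\text{ edges}. \tag{12}$$

Let $X$ be the set of its $K=rV/2$ edges with the uniform measure. We compute with the counting measure, which multiplies $H$ and $\sigma_N$ by the same factor. Let $\chi_v$ be the indicator of the set of edges at the vertex $v$. Let $\Theta$ consist of all $f$ for which there is a probability vector $\alpha$ on the vertices with
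$$|f(x)-f(x')|^p\le\sum_v\alpha_v|\chi_v(x)-\chi_v(x')|,\qquad x,x'\in X .$$
This is a first order class of exponent $p$, and it contains every $\chi_v$.

We first estimate the entropy. Take $f\in\Theta$ with its vector $\alpha$, and order the vertices so that $\alpha$ is nonincreasing. Subtract a constant so that $f$ vanishes on an edge $uv$ with the least value of $\alpha_u+\alpha_v$. Then $|f(uv)|^p\le2(\alpha_u+\alpha_v)$ on every edge.

If $v$ has a neighbour later than itself, let $v'$ be its last neighbour and put $a_v=f(vv')$. Otherwise put $a_v=0$. Then $|a_v|^p\le4\alpha_v$. On an edge $vu$ with $u$ later than $v$ we also have $|f(vu)-a_v|^p\le2\alpha_u$. So $g=f-\sum_va_v\chi_v$ satisfies
$$|g(uv)|\le6\min(\alpha_u,\alpha_v)^{1/p}.$$

Write $g=g_1+g_2$, where $g_1$ is the part of $g$ on the edges with $\min(\alpha_u,\alpha_v)>1/(\gamma V)$. Apply (12) to the sets $\{v:\alpha_v>\max(t,1/(\gamma V))\}$ and integrate in $t>0$. This shows that the sum of $\min(\alpha_u,\alpha_v)$ over these edges is at most $2$. Hence
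$$\|a\|_p\le4,\qquad\|g_1\|_p\le12,\qquad\|g_2\|_\infty\le Cr^3K^{-1/p}.$$

The map $a\mapsto\sum a_v\chi_v$ has norm at most $2r^{1/q}$ from $\ell_q^V$ to $\ell_q^K$. By Schütt's theorem [21], the $n$-th entropy number of the unit ball of $\ell_p^K$ in $\ell_q^K$ is at most $C\min\{1,(n^{-1}\log K)^\tau\}$, hence at most $C(n^{-1}\log K)^s$. For the unit ball of $\ell_\infty^K$, a grid gives the bound $CK^{1/q}2^{-n/K}\le CK^{1/q}(K/n)^s$. Subtracting the mean costs a factor of at most two. Therefore
$$H\le C\big(r^{1/q}(\log K)^s+r^3K^{s-\tau}\big).$$
Take $K=r^\omega$ with an integer $\omega\ge20$ so large that the second term does not exceed the first. If $s<\tau$, then $\omega$ can be chosen independently of $r$.

Now let $\mathcal T$ be any tree. We may assume that its leaves are single points. Put $D=\lfloor\frac14\log_2K\rfloor$ and $N=\lfloor rD/10\rfloor$. Suppose that for every $v$ there is $\Lambda_v\in\mathcal T_N$ with
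$$e_{\Lambda_v}(\chi_v)^q\le2^{-q}r/16 .$$
For a cell $I$ with more than $2r$ points, $e_I(\chi_v)^q$ is at least $2^{-q}$ times the number of edges at $v$ which lie in $I$. So at most $r/16$ edges at $v$ lie in such cells of $\Lambda_v$.

Call the maximal nodes with at most $\sqrt K$ points *branches*. They form a partition of $X$. At each depth fewer than $\sqrt K$ nodes have more than $\sqrt K$ points, so at most $2N\sqrt K$ branches have depth less than $N$. Consider the nodes with at most $2r$ points which lie at most $D$ generations below these branches. For large $r$ their union $X_0$ has at most $8rNK^{3/4}\le K/16$ points.

Call a pair $(v,x)$, with $x$ an edge at $v$, *exceptional* if $x\in X_0$ or if the cell of $\Lambda_v$ containing $x$ has more than $2r$ points. There are at most $K/8+rV/16=K/4$ exceptional pairs.

All cells of $\Lambda_v$ have depth less than $N$. So if $(v,x)$ is not exceptional, the cell of $\Lambda_v$ containing $x$ lies more than $D$ generations below the branch of $x$. That branch then contains more than $D$ cells of $\Lambda_v$.

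A branch $I$ touches at most $2\sqrt K\le\gamma V$ vertices, so by (12) it touches at least $|I|/2$ vertices. Thus there are at least $K/2$ pairs consisting of a vertex and a branch which touches it. At least $K/4=rV/8$ of them come from pairs $(v,x)$ which are not exceptional. Some vertex $v$ occurs in at least $r/8$ of these. Then $|\Lambda_v|\ge rD/8>N$, a contradiction.

We have proved that $\sigma_N(\Theta,\mathcal T)\ge r^{1/q}/32$ for every tree. Hence
$$\frac{\sigma_N}H\ge c\,(\log K)^{-s},\qquad\frac{N^s\sigma_N}H\ge c\,r^s .$$
If $s<\tau$, then $\log K=\omega\log r\le\omega\log N$ for large $r$. The classes $\Theta^{(r)}=\Theta/H$ with $N_r=N$ have the stated properties. ∎
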